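# No Checkable Language with Clausal Entailment Is as Succinct as Propagation Complete Formulas, Unless coNP ⊆ NP/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagation complete (PC) formulas answer clausal entailment by unit propagation, but recognizing them is coNP-complete. We ask whether they can be replaced, at polynomial cost in size, by a *checkable* language, which means one with membership in NP and polynomial time clausal entailment. We prove that this is impossible unless coNP ⊆ NP/poly, already for PC formulas in 3-CNF. If the two algorithms may use polynomial advice, such a language exists exactly when coNP ⊆ NP/poly. Hence, unless the polynomial hierarchy collapses, backdoor decomposable monotone circuits over any checkable class of PC encodings are strictly less succinct than PC encodings. Under a standard derandomization hypothesis, we also show that one of these classes is best possible if and only if an optimal propositional proof system exists. For 2-CNF and renamable Horn leaves, we give an unconditional exponential separation.

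## 1 Introduction

Knowledge compilation translates a propositional theory into a target language in which queries, above all clausal entailment, take polynomial time [10]. The languages supporting this query come in two kinds. In DNNFs, decision diagrams, and disjunctions of Horn or affine formulas [10, 12], the property that makes a sentence tractable can be verified efficiently. Unit refutation complete (URC) formulas [11] and propagation complete (PC) formulas [5] are instead defined by the behavior of unit propagation under all partial assignments. Recognizing them is coNP-complete [3, 8, 13].

The distinction matters for the backdoor decomposable monotone circuits (BDMCs) of Kučera and Savický [17]. These are decomposable circuits whose leaves carry CNF encodings from a base class $\mathcal C$. Kučera and Savický prove that BDMCs with PC leaves are polynomially equivalent to PC encodings. Because of the recognition problem, they suggest that a compiler use a base class with an efficient membership test, such as prime 2-CNFs or renamable Horn formulas, and they leave the prospects of such compilers open. This raises the question of how much is lost. Can some better base class, or some entirely different language, combine efficient recognition with the succinctness of PC encodings?

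Hardness of recognition does not settle this question. Unsatisfiable formulas are also hard to recognize, yet each of them is equivalent to the empty clause. The classical argument against compilability [22] does not apply either, since PC formulas already answer clausal entailment efficiently. Lower bounds such as those in [4, 6, 18] concern particular target languages, whereas we need a bound for all languages at once.

Call a language *checkable* if its set of sentences is in NP and it supports clausal entailment in polynomial time. Our main result is that no checkable language is as succinct as PC formulas in 3-CNF, unless coNP ⊆ NP/poly. The language need not consist of formulas or circuits, and the translation need not be efficient. An assumption of this kind is unavoidable: when advice is allowed, the existence of such a language is equivalent to coNP ⊆ NP/poly.

For BDMCs whose leaves detect inconsistency by unit propagation, we obtain uniform results. A checkable base class that attains the succinctness of PC formulas would put coNP inside MA. Under the derandomization hypothesis of Impagliazzo and Wigderson [14], such a class exists if and only if NP = coNP. Under the same hypothesis, a best checkable class of PC encodings exists if and only if there is an optimal propositional proof system in the sense of Krajíček and Pudlák [16].

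The proofs use one construction. We *lock* an arbitrary 3-CNF $\theta$ with another 3-CNF $\psi$. If $\psi$ is unsatisfiable, the locked formula is PC, however hard $\theta$ is. If $\psi$ is satisfiable, a model of $\psi$ gives a partial assignment that restores $\theta$. Secret sharing makes the lock robust: for a hard $\theta$ and a satisfiable $\psi$, no small tractable sentence can both imply the locked formula and accept most of a certain family of its models. These two conditions can be tested, so a compiled sentence serves as a refutation of $\psi$.

The closest earlier results are the coNP-completeness theorem of Babka et al. [3], which we strengthen to an exponential gap, and the use of compiled circuits as proofs by Capelli [7]. Capelli observes that clausal entailment verifies one direction of the equivalence between a circuit and a CNF formula. He certifies the other direction by annotating the circuit. We use the same observation, but an arbitrary language offers no annotations, and the lock takes their place. Optimal proof systems have previously been related to semantically defined complexity classes, see [15].

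## 2 Definitions and Notation

A CNF formula is a set of clauses, and a clause is a set of literals. In a *3-CNF*, each clause has between one and three literals, on distinct variables. A *partial assignment* is a set of literals without a complementary pair, and we identify it with their conjunction. For a literal $p$ we write $p^1=p$ and $p^0=\neg p$. We let $[n]=\{1,\dots,n\}$. The size $|S|$ of a formula, circuit or sentence is the length of its binary description.

A formula $\varphi(\mathbf x,\mathbf y)$ is an *encoding* of the function $(\exists\mathbf y)\,\varphi$, with *main* variables $\mathbf x$ and *auxiliary* variables $\mathbf y$. Derivability by unit propagation is denoted by $\vdash_1$.

**Definition 2.1** (Propagation strength). An encoding $\varphi(\mathbf x,\mathbf y)$ is a *consistency checker* (CC) if $\varphi\wedge\alpha\models\bot$ implies $\varphi\wedge\alpha\vdash_1\bot$ for each partial assignment $\alpha$ of $\mathbf x$. It is *PC* if, for each partial assignment $\alpha$ and each literal $l$ on $\mathbf x\cup\mathbf y$,
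$$\varphi\wedge\alpha\models l\quad\Longrightarrow\quad \varphi\wedge\alpha\vdash_1 l\ \text{ or }\ \varphi\wedge\alpha\vdash_1\bot .$$
A *PC formula* is a PC encoding without auxiliary variables.

All PC and URC encodings are CC. The set of PC encodings is in coNP [3].

A partial assignment $\alpha$ is *closed* for $\varphi$ if every clause of $\varphi$ is satisfied by $\alpha$ or has at least two unassigned literals. Unit propagation either finds a conflict or ends in a closed assignment. This gives the following sufficient condition for $\varphi$ to be PC:
$$\varphi\wedge\alpha\wedge l\text{ is satisfiable whenever }\alpha\text{ is closed and }\neg l\notin\alpha. \tag{1}$$

**Definition 2.2** (BDMC [17]). A *$\mathcal C$-BDMC* is a circuit of $\wedge$-nodes and $\vee$-nodes whose leaves are encodings from $\mathcal C$. Each leaf represents the function it encodes, and its auxiliary variables are private to it. The sets of main variables below different children of an $\wedge$-node must be disjoint.

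A *language* $\mathbf L$ is a set of strings, called sentences, where each sentence $S$ represents a boolean function $f_S$. It is *at least as succinct* as $\mathbf L'$ if each sentence of $\mathbf L'$ has an equivalent sentence in $\mathbf L$ of polynomially bounded size. It is *strictly more succinct* if, in addition, the converse fails.

A *proof system* [9] is a polynomial time predicate "$\pi$ refutes $\psi$" under which exactly the unsatisfiable 3-CNFs have refutations. A proof system $Q$ is *optimal* if, for every proof system $P$, there is a polynomial $q$ such that each $\psi$ with a $P$-refutation of length $t$ has a $Q$-refutation of length at most $q(t+|\psi|)$.

## 3 Checkable Languages and the Main Result

**Definition 3.1** (Checkable language). A language $\mathbf L$ is *checkable* if

1. its set of sentences is in NP, and
2. a polynomial time algorithm decides, given $S\in\mathbf L$ and a partial assignment $\alpha$, whether $f_S\wedge\alpha$ is satisfiable.

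It is *nonuniformly checkable* if both algorithms may use advice of polynomial length that depends only on the length of their input. A *checkable base class* is a class of CC encodings that is in NP and contains all single literals.

The second condition is clausal entailment. It allows us to test $f_S\models\varphi$ for a CNF formula $\varphi$, one clause at a time.

If $\mathcal C$ is a checkable base class, then $\mathcal C$-BDMCs form a checkable language. To test consistency with $\alpha$, run unit propagation in each leaf and evaluate the circuit on the results. This is correct at $\wedge$-nodes because their children have disjoint variables.

The following is the main result of the paper. It is proved in Section 6.

**Theorem 3.2.** The following statements are equivalent.

1. Some nonuniformly checkable language is at least as succinct as the language of PC formulas in 3-CNF.
2. The language of PC encodings is nonuniformly checkable.
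3. coNP ⊆ NP/poly.

The third statement collapses the polynomial hierarchy to its third level [23]. A BDMC with PC leaves has a PC encoding of polynomial size [17], so we obtain the following.

**Corollary 3.3.** Assume coNP ⊄ NP/poly. For every checkable base class $\mathcal C$ of PC encodings, PC encodings are strictly more succinct than $\mathcal C$-BDMCs.

Even so, one checkable class might dominate all the others. Call a checkable base class $\mathcal C$ of PC encodings *best* if $\mathcal C$-BDMCs are at least as succinct as $\mathcal C'$-BDMCs for every checkable base class $\mathcal C'$ of PC encodings. We use the following hypothesis.

> **(H)** For some $\varepsilon>0$, some problem in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\varepsilon n}$ for all large $n$.

Under (H), the acceptance probability of a given circuit can be approximated within $1/10$ in deterministic polynomial time, and in particular MA = NP [14].

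**Theorem 3.4.**

- (a) If, for some checkable base class $\mathcal C$, the $\mathcal C$-BDMCs are at least as succinct as PC formulas in 3-CNF, then coNP ⊆ MA.
- (b) Assume (H). A class as in (a) exists if and only if NP = coNP.
- (c) Assume (H). A best checkable base class of PC encodings exists if and only if an optimal proof system exists.

Theorem 3.4 is proved in Section 7. The "if" directions of (b) and (c) do not use (H).

## 4 BDMCs with 2-CNF and Renamable Horn Leaves

For the two base classes suggested in [17], no assumption is needed. The proof adapts the rectangle method for DNNFs [6], and the later sections do not depend on it.

Let $\gamma_n$ have a variable $x_{uv}$ for each edge of the complete graph $K_n$. For each triangle, it contains the four clauses expressing $x_{uv}\oplus x_{vw}\oplus x_{uw}=0$. Its models are the $2^{n-1}$ cuts of $K_n$.

**Proposition 4.1.** The formula $\gamma_n$ is PC. Every BDMC for $\gamma_n$ whose leaves are 2-CNF or renamable Horn encodings has size $2^{\Omega(n)}$.

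*Proof.* The edges assigned by a closed assignment form disjoint cliques, and the assignment is a cut on each of them. The two sides of each clique can be exchanged independently. Thus any unassigned edge can receive either value, and (1) holds.

Any two nonempty cuts of $K_n$ share an edge. Since cuts are closed under $\oplus$, it follows that no nonempty cut is a proper subset of another.

Let $n\ge4$ and consider a BDMC for $\gamma_n$. At polynomial cost, we may assume that $\wedge$-nodes are binary and that all children of an $\vee$-node have the same main variables [17]. Each model is accepted by a subtree that contains the root, all children of each of its $\wedge$-nodes, and one child of each of its $\vee$-nodes.

Let $R_v$ be the set of models accepted by a subtree through the node $v$. The part of the subtree below $v$ can be exchanged freely. Hence $R_v=A_v\times B_v$, where $A_v$ is the set of models of $v$ and $B_v$ is a set of assignments to the remaining variables. If $R_v$ is nonempty, one factor is a singleton. Otherwise the differences within the two factors would be disjoint nonempty cuts.

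By descending to the child with more variables, we find in each subtree either a node with between $1/3$ and $2/3$ of the variables, or a leaf with more than $2/3$ of them. For such a node $v$, one of two cases occurs.

*Case 1: $R_v$ is constant on at least a third of the edges.* These edges touch at least $n/2$ vertices, so they contain a forest with at least $n/4$ edges. Hence $|R_v|\le 2^{n-1-n/4}$.

*Case 2: $v$ is a leaf and $B_v$ is a singleton.* Then $R_v$ is closed under coordinatewise majority, or under coordinatewise conjunction after a renaming. Let $a$ be any element of $R_v$ in the former situation, and the least element under the renaming in the latter. The cuts $a\oplus b$ with $b\in R_v$ are closed under intersection, so at most one of them is nonempty. Hence $|R_v|\le2$.

At least $2^{n/4}$ such nodes are therefore needed to cover all models. ∎

The function $\gamma_n$ is affine, so adding linear systems as leaves repairs this example. Theorem 3.2 shows that no checkable repair handles all PC formulas, unless coNP ⊆ NP/poly.

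## 5 Locked Formulas

### 5.1 Construction

Fix a 3-CNF $\psi=C_1\wedge\dots\wedge C_m$ on variables $w_1,\dots,w_n$. Fix also a nonempty 3-CNF $\theta$, and let $\mathbf x$ be the set of variables occurring in it. Let $O$ be the set of *occurrences* in $\theta$, that is, pairs $o=(B,l)$ with $l\in B\in\theta$.

For each $o=(B,l)$ we introduce a *wire*, which is a sequence of literals $p_{o,0},\dots,p_{o,m}$. The last literal is $p_{o,m}=l$, and the others are new variables. We call $p_{o,0}$ the *head* of the wire.

For $j\in[m]$, *link* $j$ of the wire joins $p_{o,j-1}$ to $p_{o,j}$. For each literal $e\in C_j$ and each $b\in\{0,1\}$, this link has a new variable $s_{o,j,e,b}$, called a *switch* with *label* $e$ and *share* $b$. Variables other than switches are *data variables*. Each data variable lies on some wire.

The formula $\operatorname{Lock}(\psi,\theta)$ consists of the clauses in Table 1. It is a 3-CNF constructible in polynomial time. All its variables are main variables, and the variables $w_i$ do not occur in it.

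| group | clauses | condition |
|---|---|---|
| L1 | $\bigvee_{l\in B}p_{(B,l),0}$ | $B\in\theta$ |
| L2 | $s_{o,j,e,b}\to(p_{o,j-1}\leftrightarrow p_{o,j})$ | $e\in C_j$ |
| L3 | $s_{o,j,e,b}\wedge s_{o,j',\neg e,b'}\to p_{o,i}^{\,b\oplus b'}$ | $e\in C_j$, $\neg e\in C_{j'}$, $0\le i\le m$ |
| L4 | $\neg s_{o,j,e,0}\vee\neg s_{o,j',e,1}$ | $e\in C_j\cap C_{j'}$ |

*Table 1: The clauses of $\operatorname{Lock}(\psi,\theta)$. Here $o\in O$, $b,b'\in\{0,1\}$, and $j,j'\in[m]$ may be equal. Each entry of group L2 stands for two clauses.*

If every link has a true switch, then L1 and L2 imply $\theta$. But when $\psi$ is unsatisfiable, connecting a whole wire requires two switches with complementary labels. Their shares then fix the value of the wire through L3. Thus a wire can never connect a clause to a variable whose value is still undecided.

### 5.2 Propagation Completeness

In this subsection, $\psi$ is unsatisfiable and $\alpha$ is closed for $\operatorname{Lock}(\psi,\theta)$.

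A link is *on* if $\alpha$ makes one of its switches true. By L2, the ends of such a link are either both unassigned or assigned the same value. A *block* is a connected component of the graph whose vertices are the unassigned data variables and whose edges are the links that are on.

The graph of all links is a forest, since each variable of $\mathbf x$ forms a subdivided star with its wires. Hence a block has exactly two assignments that make the ends of each of its links equal. We call them its *states*. They are complementary.

**Lemma 5.1.** In either state of a block, all literals of one wire whose variables lie in that block have the same value. A block containing the head of a wire meets no other wire.

*Proof.* The unique path between two variables of a wire runs along that wire. This proves the first statement.

Suppose that the head of wire $o$ is unassigned. By L3, no two true switches of $o$ have complementary labels. If every link of $o$ were on, the labels of its true switches would form a partial assignment satisfying every clause of $\psi$. So some link is not on, and the block of the head is $\{p_{o,0},\dots,p_{o,i}\}$ for some $i<m$. ∎

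**Lemma 5.2.** Fix a wire $o$ and choose arbitrary states for the blocks meeting it. Then $\alpha$ and these states extend to a model of $\operatorname{Lock}(\psi,\theta)$ in which every switch unassigned by $\alpha$ is false.

*Proof.* Set the unassigned switches to false. For every other wire with an unassigned head, give the block of that head the state in which the head is true. By Lemma 5.1, these blocks are distinct and do not meet $o$. Give the remaining blocks arbitrary states.

A clause of L1 that is not satisfied by $\alpha$ has two unassigned heads. One of them is not the head of $o$, so it is now true. The clauses of L2 hold because each link that is on has equal ends and all switches of the other links are false.

A clause of L3 or L4 holds if one of its switches is false. Otherwise both its switches are true in $\alpha$, and it has at most one unassigned literal. Since $\alpha$ is closed, $\alpha$ satisfies it. ∎

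**Proposition 5.3.** If $\psi$ is unsatisfiable, then $\operatorname{Lock}(\psi,\theta)$ is PC.

*Proof.* We verify (1). Let $\neg l\notin\alpha$. Lemma 5.2 gives the required model if $l\in\alpha$, if $l$ is a literal on an unassigned data variable, or if $l$ is the negation of an unassigned switch.

It remains to consider $l=s$ for an unassigned switch $s=s_{o,j,e,b}$. Since $\alpha$ is closed for L4, no true switch of $o$ has label $e$ and share $1-b$. We choose states for the blocks meeting $o$ as follows.

*Case 1: some true switch of $o$ has label $\neg e$.* By L4, all such switches have the same share $b'$. Put $c=b\oplus b'$. No literal $p_{o,i}$ has value $1-c$ in $\alpha$, since a clause of L3 would then reduce to the unit clause $\neg s$. By Lemma 5.1, we can choose states that give every $p_{o,i}$ the value $c$.

*Case 2: no true switch of $o$ has label $\neg e$.* The ends of link $j$ are not assigned different values, since a clause of L2 would then reduce to $\neg s$. If they lie in the same block, they are equal in either state. Otherwise we can choose states for the unassigned ends that make the two ends equal.

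Take the model supplied by Lemma 5.2 and change $s$ to true. Only clauses containing $\neg s$ can be affected. Those in L2 hold because the ends of link $j$ are equal. Those in L4 hold because their other switch is false. In a clause of L3, either the other switch is false, or we are in Case 1 and the wire has the required value $c$. So the changed assignment is a model. ∎

### 5.3 Unlocking

Now let $\psi$ be arbitrary. Given a model $\mathbf a$ of $\theta$ and a vector $\mathbf r\in\{0,1\}^{O\times[n]}$, define for each $o=(B,l)$
$$\operatorname{sh}_o(w_i)=r_{o,i},\qquad \operatorname{sh}_o(\neg w_i)=r_{o,i}\oplus\mathbf a(l).$$
This is the usual two-out-of-two sharing of the secret bit $\mathbf a(l)$. Let $\operatorname{ext}_\psi(\mathbf a,\mathbf r)$ be the extension of $\mathbf a$ in which every literal on wire $o$ has the value $\mathbf a(l)$, and in which $s_{o,j,e,b}$ is true exactly when $b=\operatorname{sh}_o(e)$.

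This assignment is a model of $\operatorname{Lock}(\psi,\theta)$. Group L1 holds because $\mathbf a$ satisfies $\theta$, and L2 holds because each wire is constant. Group L3 holds because the shares of complementary labels sum to $\mathbf a(l)$. Group L4 holds because each label has one share on each wire.

**Lemma 5.4.** Let $\psi$ be satisfiable, and let $f$ be a function with $f\models\operatorname{Lock}(\psi,\theta)$. Let $\mathbf a$ be drawn from any distribution on the models of $\theta$, and let $\mathbf r$ be uniform and independent of $\mathbf a$. Then there is a set $\kappa$ of positive switch literals such that $f\wedge\kappa\models\theta$ and
$$\Pr_{\mathbf a}\,[\,f\wedge\kappa\wedge\mathbf a\text{ is satisfiable}\,]\ \ge\ \Pr_{\mathbf a,\mathbf r}\,[\,f\wedge\operatorname{ext}_\psi(\mathbf a,\mathbf r)\text{ is satisfiable}\,].\tag{2}$$

*Proof.* Fix a model $\{e_1,\dots,e_n\}$ of $\psi$, where $e_i\in\{w_i,\neg w_i\}$. For $\sigma\in\{0,1\}^{O\times[n]}$, put
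$$\kappa_\sigma=\{\,s_{o,j,e_i,\sigma_{o,i}}\mid o\in O,\ i\in[n],\ j\in[m],\ e_i\in C_j\,\}.$$
Every clause $C_j$ contains some $e_i$, so $\kappa_\sigma$ contains a switch of every link. Groups L1 and L2 then give $f\wedge\kappa_\sigma\models\theta$ for every $\sigma$.

Now let $\sigma$ be the random vector with $\sigma_{o,i}=\operatorname{sh}_o(e_i)$. For each fixed $\mathbf a$, the map $\mathbf r\mapsto\sigma$ is a bijection. Therefore $\sigma$ is uniform and independent of $\mathbf a$.

The assignment $\operatorname{ext}_\psi(\mathbf a,\mathbf r)$ contains $\kappa_\sigma\cup\mathbf a$. Hence the right side of (2) is at most
$$\mathbb E_\sigma\,\Pr_{\mathbf a}\,[\,f\wedge\kappa_\sigma\wedge\mathbf a\text{ is satisfiable}\,].$$
Some fixed $\sigma$ attains at least this average. ∎

Finding $\kappa$ requires a model of $\psi$, but the right side of (2) can be estimated without one. The next two sections rely on this.

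## 6 Compiled Sentences as Refutations

Let $\Psi_n$ be the set of 3-CNFs on $w_1,\dots,w_n$. We describe each of them by a vector $\mathbf y\in\{0,1\}^d$, where $d=O(n^3)$, that indicates which clauses are present. Call $\mathbf y$ *satisfiable* if the formula it describes is satisfiable.

By the Cook–Levin construction, there is a 3-CNF $\theta_n(\mathbf y,\mathbf z)$ of size polynomial in $n$ that encodes the set of satisfiable vectors. For each satisfiable $\mathbf y$, fix a model $\mathbf a_{\mathbf y}$ of $\theta_n$ extending it.

The next theorem is the quantitative form of the main result. It needs no complexity assumption. The use of a universal formula $\theta_n$ goes back to [22]. The choice of test inputs follows the anti-checkers of Lipton and Young [20] and the argument of Adleman [1].

**Theorem 6.1.** For each nonuniformly checkable language $\mathbf L$ there is a polynomial $q$ with the following property. For all $n$ and $N$, some nondeterministic circuit of size at most $q(n+N)$

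- rejects every satisfiable $\psi\in\Psi_n$, and
- accepts every unsatisfiable $\psi\in\Psi_n$ for which $\operatorname{Lock}(\psi,\theta_n)$ has an equivalent sentence in $\mathbf L$ of size at most $N$.

*Proof.* Consider $\psi\in\Psi_n$, a sentence $S\in\mathbf L$ with $|S|\le N$, and a set $\kappa$ of switches of $\operatorname{Lock}(\psi,\theta_n)$. By Definition 3.1, the function
$$\mathbf y\ \longmapsto\ [\,f_S\wedge\kappa\wedge\mathbf y\text{ is satisfiable}\,]\tag{3}$$
has a circuit of size at most $t$, where $t$ is a polynomial in $n+N$ that depends only on $\mathbf L$.

Call a circuit *sound* if it accepts only satisfiable vectors. We distinguish two cases.

*Case 1: for every nonempty set $Y$ of satisfiable vectors, some sound circuit of size at most $t$ accepts at least half of $Y$.*

Apply this repeatedly to the satisfiable vectors that have not yet been accepted. After at most $d+1$ rounds, none remain. The disjunction of the chosen circuits decides satisfiability on $\Psi_n$, and its negation is the required circuit.

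*Case 2: there is a nonempty set $Y$ of satisfiable vectors such that every sound circuit of size at most $t$ accepts less than half of $Y$.*

A *test* is a pair $(\mathbf y,\mathbf r)\in Y\times\{0,1\}^{O\times[n]}$, where $O$ is the set of occurrences in $\theta_n$. The set of tests does not depend on $\psi$. A pair $(\psi,S)$ *passes* the test if $f_S\wedge\operatorname{ext}_\psi(\mathbf a_{\mathbf y},\mathbf r)$ is satisfiable.

Call $(\psi,S)$ *bad* if $\psi\in\Psi_n$ is satisfiable, $S\in\mathbf L$, $|S|\le N$, and $f_S\models\operatorname{Lock}(\psi,\theta_n)$. We claim that a bad pair passes a uniformly random test with probability less than $1/2$.

To see this, apply Lemma 5.4 to $f_S$ and to $\mathbf a_{\mathbf y}$ with $\mathbf y$ uniform in $Y$. The resulting $\kappa$ satisfies $f_S\wedge\kappa\models\theta_n$, so the circuit for (3) is sound. By (2), the fraction of $Y$ it accepts is at least the probability of passing. The claim follows from the choice of $Y$.

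There are fewer than $2^{d+N+1}$ bad pairs. By the union bound, there is a list of $d+N+1$ tests such that every bad pair fails at least one of them. We build this list, with the corresponding models $\mathbf a_{\mathbf y}$, into the following circuit. On input $\psi$, the circuit

1. guesses $S$ with $|S|\le N$ and verifies a guessed certificate of $S\in\mathbf L$,
2. checks that $f_S$ entails each clause of $\operatorname{Lock}(\psi,\theta_n)$, and
3. checks that $(\psi,S)$ passes every test in the list.

Its size is polynomial in $n+N$. If $\psi$ is satisfiable, any $S$ surviving steps 1 and 2 forms a bad pair with $\psi$, so it fails step 3. If $\psi$ is unsatisfiable and $S$ is a sentence of size at most $N$ equivalent to the locked formula, all three steps succeed, because every $\operatorname{ext}_\psi(\mathbf a,\mathbf r)$ is a model of that formula. ∎

*Proof of Theorem 3.2.* Assume statement 1. For each unsatisfiable $\psi\in\Psi_n$, Proposition 5.3 shows that $\operatorname{Lock}(\psi,\theta_n)$ is a PC formula in 3-CNF, and its size is polynomial in $n$. So these formulas have equivalent sentences of size at most $N=n^{O(1)}$. Theorem 6.1 then gives nondeterministic circuits of polynomial size for unsatisfiability, which is statement 3.

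Statement 3 implies statement 2, because the set of PC encodings is in coNP and unit propagation decides their consistency with a partial assignment. Statement 2 clearly implies statement 1. ∎

Theorem 6.1 also transfers stronger lower bounds.

**Corollary 6.2.** Suppose that, for some $\varepsilon>0$ and all large $n$, unsatisfiability on $\Psi_n$ needs nondeterministic circuits of size $2^{n^\varepsilon}$. Then, for each nonuniformly checkable language $\mathbf L$, there are PC formulas in 3-CNF of size $n^{O(1)}$ whose equivalent sentences in $\mathbf L$ all have size $2^{\Omega(n^\varepsilon)}$.

## 7 Base Classes and Optimal Proof Systems

The proof of Theorem 6.1 uses nonuniformity to obtain hard test inputs. For BDMCs, a monotone circuit lower bound supplies explicit ones.

### 7.1 A Uniform Test

Let $h\ge32$ be a power of two and let $k=\lfloor h^{1/4}\rfloor$. We use two known results.

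- **Clique lower bound** [2, 21]. Every monotone circuit deciding whether a graph on $h$ vertices has a $k$-clique has size $2^{\Omega(\sqrt k)}$.
- **Monotone simulation of unit propagation** [4]. For a CNF formula $\varphi$, a monotone circuit of size polynomial in $|\varphi|$ decides $\varphi\wedge\alpha\vdash_1\bot$ from the bits $[l\in\alpha]$.

Let $\chi_h(\mathbf y,\mathbf z)$ be a 3-CNF encoding of the property that the graph with edge variables $\mathbf y$ has a $k$-clique. We obtain it by the Cook–Levin construction, in time polynomial in $h$, and we may assume it has at least $h$ clauses. Given a set $K$ of $k$ vertices, we can compute in polynomial time a model $\mathbf a_K$ of $\chi_h$ whose graph $G_K$ consists exactly of the edges inside $K$.

The *clique test* for $(\psi,h,D)$, where $D$ is a BDMC with CC leaves, picks $k$ vertices independently and uniformly. It accepts if two of them coincide. Otherwise they form a set $K$. The test then picks $\mathbf r$ uniformly and accepts if $f_D\wedge\operatorname{ext}_\psi(\mathbf a_K,\mathbf r)$ is satisfiable.

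The test takes time polynomial in $|\psi|+h+|D|$. It always accepts if $D$ is equivalent to $\operatorname{Lock}(\psi,\chi_h)$. We say that $D$ is *$h$-small* if $\lceil\log_2|D|\rceil^{10}\le h$.

**Lemma 7.1.** There is a constant $h_0\ge32$ such that the following holds for every power of two $h\ge h_0$. Let $\psi$ be satisfiable, and let $D$ be an $h$-small BDMC with CC leaves such that $f_D\models\operatorname{Lock}(\psi,\chi_h)$. Then the clique test accepts with probability at most $3/5$.

*Proof.* Two of the vertices coincide with probability at most $k^2/(2h)\le1/10$. Suppose the test accepts with probability above $3/5$. Then $f_D\wedge\operatorname{ext}_\psi(\mathbf a_K,\mathbf r)$ is satisfiable with probability at least $1/2$ for uniform $K$ and $\mathbf r$. Take $\kappa$ from Lemma 5.4 and define, for a graph $G$,
$$g(G)=\Big[\,f_D\wedge\kappa\wedge\bigwedge_{uv\notin G}\neg y_{uv}\ \text{ is satisfiable}\,\Big].$$
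Since $f_D\wedge\kappa\models\chi_h$, every graph accepted by $g$ contains a $k$-clique. By (2), $g$ accepts at least half of the graphs $G_K$.

The function $g$ has a monotone circuit of size polynomial in $|D|+h$. Indeed, take the circuit simulating unit propagation in a leaf, and exchange $\wedge$ with $\vee$ and $0$ with $1$. Since the leaf is CC, the new circuit computes its consistency with $\alpha$ from the bits $[l\notin\alpha]$. For the partial assignments in the definition of $g$, each such bit is a constant or a bit $[uv\in G]$. The gates of $D$ combine the results for the leaves.

Now take the disjunction of $h+1$ copies of this circuit, with the vertices permuted independently and uniformly in each copy. A fixed $G_K$ is rejected with probability at most $2^{-h-1}$, and there are at most $2^h$ sets $K$. So for some choice of permutations, all the graphs $G_K$ are accepted.

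By monotonicity, the resulting circuit accepts exactly the graphs with a $k$-clique. Its size is $2^{O(h^{1/10})}$, whereas the clique lower bound is $2^{\Omega(h^{1/8})}$. This is a contradiction for large $h$. ∎

Taking $h$ to be the least power of two above $|\psi|+h_0$ and applying Proposition 5.3 gives a gap version of the theorem of Babka et al. [3].

**Corollary 7.2.** For some $\delta>0$, it is coNP-hard to distinguish 3-CNFs that are PC from 3-CNFs $\varphi$ for which every equivalent BDMC with CC leaves has size at least $2^{|\varphi|^\delta}$.

### 7.2 Proof of Theorem 3.4

For a checkable base class $\mathcal C$, define a *candidate refutation* of $\psi$ to consist of

- a power of two $h\ge h_0$, written in unary,
- an $h$-small BDMC $D$ with $f_D\models\operatorname{Lock}(\psi,\chi_h)$, and
- certificates that the leaves of $D$ belong to $\mathcal C$.

All these conditions can be verified in polynomial time. By Lemma 7.1, a candidate refutation of a satisfiable formula passes the clique test with probability at most $3/5$.

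**Part (a).** Let $\psi$ be unsatisfiable and let $h\ge|\psi|$. By Proposition 5.3 and the assumption on $\mathcal C$, the formula $\operatorname{Lock}(\psi,\chi_h)$ has an equivalent $\mathcal C$-BDMC of size $h^{O(1)}$. This BDMC is $h$-small once $h$ exceeds a constant depending on $\mathcal C$. So $\psi$ has a candidate refutation of polynomial length that always passes the test. Hence unsatisfiability is in MA.

**Part (b).** Under (H) we have MA = NP, so a class as in (a) gives NP = coNP. Conversely, if NP = coNP, then the class of all PC encodings is checkable.

**Part (c), "only if".** Let $\mathcal C$ be best. Define $Q$ to accept a candidate refutation if the deterministic estimate, provided by (H), of its probability of passing the clique test is at least $4/5$. For a satisfiable formula, the estimate is at most $7/10$. So $Q$ refutes only unsatisfiable formulas.

Let $P$ be any proof system. Let $\mathcal C_P$ consist of the single literals and all formulas $\operatorname{Lock}(\psi,\chi_h)$ such that $h\ge|\psi|$ and $\psi$ has a $P$-refutation of length at most $h$. These formulas are PC by Proposition 5.3. The class is in NP, since such a formula has size at least $h$ and we can guess $h$, $\psi$ and the refutation.

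Since $\mathcal C$ is best, each formula $\operatorname{Lock}(\psi,\chi_h)$ in $\mathcal C_P$ has an equivalent $\mathcal C$-BDMC of size $h^{O(1)}$. This BDMC is $h$-small for all $h\ge h_P$, where $h_P\ge h_0$ is a constant depending on $P$ and $\mathcal C$.

Suppose that $\psi$ has a $P$-refutation of length $t$. Let $h$ be the least power of two above $t+|\psi|+h_P$. We obtain a candidate refutation of length polynomial in $t+|\psi|$ that always passes the test. Its estimate is at least $9/10$, so $Q$ accepts it. In particular, $Q$ refutes every unsatisfiable formula. Thus $Q$ is a proof system, and it is optimal.

**Part (c), "if".** We attach proofs of the defining property, as in the constructions of complete sets for promise classes [15]. Let $Q$ be optimal. Since the set of PC encodings is in coNP, there is a polynomial time map $\nu$ such that the 3-CNF $\nu(\varphi)$ is unsatisfiable exactly when $\varphi$ is PC.

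Let $\mathcal C^*$ consist of the single literals and all encodings $\varphi\wedge u_1\wedge\dots\wedge u_t$ such that the $u_i$ are new auxiliary variables and $\nu(\varphi)$ has a $Q$-refutation of length at most $t$. This is a checkable base class of PC encodings.

Let $\mathcal C'$ be any checkable base class of PC encodings. Extend $Q$ by accepting $\varphi$, together with a certificate of $\varphi\in\mathcal C'$, as a refutation of $\nu(\varphi)$. The extension is a proof system. By the optimality of $Q$, each $\nu(\varphi)$ with $\varphi\in\mathcal C'$ has a $Q$-refutation of length polynomial in $|\varphi|$.

Padding each leaf with polynomially many unit clauses therefore turns a $\mathcal C'$-BDMC into an equivalent $\mathcal C^*$-BDMC. So $\mathcal C^*$ is best. ∎

## 8 Conclusion and Further Research

Unless coNP ⊆ NP/poly, every language that supports clausal entailment and is as succinct as PC formulas has a membership problem outside NP. The same holds with PC formulas replaced by any language at least as succinct, including URC formulas, PC and URC encodings, and PC-BDMCs. Under this assumption, each checkable base class has a superpolynomial loss on some PC formulas. Constructions that turn checkable structures into PC encodings, such as the one for DNNFs [19], then cannot produce all small PC encodings up to equivalence.

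Two questions remain open. The first is whether (H) can be removed from Theorem 3.4. It is used only to estimate the probability of passing the clique test. The second concerns unconditional bounds. For a fixed proof system, one can consider the encodings whose propagation completeness has a short proof in that system. It would be interesting to separate these from general PC encodings without any assumption, starting with resolution.
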